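# Estimating Adaptively Chosen Linear Functions from Compressive Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

From $M$ random measurements of a fixed signal $x\in\mathbb R^N$, one can estimate $Q$ inner products $\langle x,s\rangle$ with errors of order $\|x\|\|s\|\sqrt{\log Q/M}$, provided that the vectors $s$ are chosen independently of the measurement matrix. If each vector may depend on earlier answers, the usual estimator fails, and the known remedies require polynomially more measurements. We show that this polynomial loss is unnecessary. For Gaussian matrices and random orthoprojectors, we construct a polynomial-time estimator whose errors are all $O(\|x\|\|s\|\log^{5/2}(Q/\delta)/\sqrt M)$ with probability $1-\delta$. The party choosing the queries may know $x$, but sees neither the matrix nor the measurements. For one uncompressed observation in white Gaussian noise of known variance, the same construction replaces the previous $Q^{1/4}$ growth of the error by a polylogarithm, in any dimension. We also prove that adaptivity has a cost. When $N\ge600M$ and $M,Q$ are large, every matrix distribution and every estimator can be forced to make errors of order $\|x\|\sqrt{\log\min(Q,M)/M}$ on a constant fraction of $Q$ unit queries.

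## 1 Introduction

A compressive sensor can be built before anyone knows what will be asked of its data. It records $y=\Phi x$ for a random $M\times N$ matrix $\Phi$, and questions about $x$ are answered later from $y$. Davenport, Wakin, and Baraniuk [1, Theorem 4.1] made this precise for linear functions. They showed that

$$q(s)=\frac NM\langle y,\Phi s\rangle \tag{1}$$

estimates $\langle x,s\rangle$ to within $\epsilon\|x\|\|s\|$ for each of $Q$ fixed vectors $s$, with probability $1-\delta$, using $M=O(\epsilon^{-2}\log(Q/\delta))$ measurements.

Questions asked after acquisition are rarely fixed in advance, however. A user tries a template, looks at the answer, and refines the template. Later queries then depend on $\Phi$, and the union bound behind the guarantee no longer applies. In fact, about $\epsilon^2M$ such queries suffice to defeat (1).

This difficulty is the subject of *adaptive data analysis* [2–5]. Its methods limit what the answers reveal by adding noise to them. In our setting they lead to measurement counts of order $\epsilon^{-2}\sqrt Q$ or $\epsilon^{-3}$, up to logarithms. Related lower bounds [5, 8] might suggest that a polynomial loss is unavoidable.

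Our main result is that, for Gaussian matrices and random orthoprojectors,

$$M=O\big(\epsilon^{-2}\log^5(Q/\delta)\big)$$

measurements of a fixed signal suffice for $Q$ adaptive queries. The sensor is unchanged, and no sparsity is assumed. The construction accounts for information separately in each direction of $\mathbb R^N$. The answers may reveal a great deal in total, but no direction is used more than logarithmically often.

Section 2 gives the model and some background. Section 3 constructs the estimator and applies it to detection. Section 4 proves a lower bound for arbitrary matrices and estimators. Section 5 compares the results with earlier work, and Section 6 lists open questions.

## 2 Random Projections and Adaptive Queries

Norms of vectors are Euclidean, norms of matrices are operator norms, and logarithms are natural unless marked otherwise. Fix $x\in\mathbb R^N$, an integer $Q\ge1$, and $\delta\in(0,1)$. As in [1], we allow noise to enter before the measurement:

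$$y=\Phi(x+n),\qquad n\sim\mathcal N(0,\sigma^2I_N), \tag{2}$$

where $\sigma\ge0$, $M\le N$, and $n$ is independent of $\Phi$. We call $\Phi$ *Gaussian* if its entries are independent $\mathcal N(0,1/N)$ variables. We call it a *random orthoprojector* if it is uniformly distributed among matrices with orthonormal rows.

An *estimator* knows $\Phi,y,\sigma,Q,\delta$. It may keep a state and use private randomness. For $t=1,\dots,Q$, an *analyst* submits $s_t\in\mathbb R^N$ and receives an answer $a_t$. The query $s_t$ may be any measurable function of $x$, the earlier answers, and the analyst's own independent randomness.

We use four standard facts.

- If $Z\sim\mathcal N(0,1)$, then $\Pr(|Z|>z)\le e^{-z^2/2}$.
- If $v\sim\mathcal N(0,I_M)$ and $0<\ell\le M$, then $|\|v\|^2-M|\le4\sqrt{M\ell}$ with probability at least $1-2e^{-\ell}$ [18].
- If $H$ is a $p\times m$ standard Gaussian matrix, then $\|H\|\le\sqrt p+\sqrt m+z$ with probability at least $1-e^{-z^2/2}$. If $p\ge m$, its least singular value is at least $\sqrt p-\sqrt m-z$ with the same probability bound [19].
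- For symmetric matrices, $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (the Golden–Thompson inequality).

The following version of a familiar attack [2, 5] shows why (1) must be replaced.

**Proposition 2.1** *Let $\Phi$ be Gaussian, $\sigma=0$, and $N\ge Q\ge2$. Suppose that $a_t=q(s_t)+\lambda\zeta_t$, where $\lambda\ge0$ is fixed and the $\zeta_t$ are independent standard Gaussians. There are a unit signal and an analyst with unit queries for which some answer has mean squared error at least $\sqrt{Q-1}/M$. If $\lambda=0$, the bound is $(Q-1)/M$.*

**Proof:** Take $x=e_Q$. Ask $e_1,\dots,e_{Q-1}$, and then $a/\|a\|$, where $a=\sum_{t<Q}a_te_t$. Every true value is zero. Given $y$, the values $q(e_t)$ for $t<Q$ are independent $\mathcal N(0,\beta)$ variables, where $\beta=N\|y\|^2/M^2$. Hence

$$\mathbb E[a_1^2\mid y]=\beta+\lambda^2,\qquad \mathbb E[a_Q\mid y,a]=\frac{\beta\|a\|}{\beta+\lambda^2},\qquad \mathbb E[a_Q^2\mid y]\ge\frac{\beta^2(Q-1)}{\beta+\lambda^2}.$$

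The first and last quantities sum to at least $2\beta\sqrt{Q-1}$. Both claims follow from $\mathbb E\beta=1/M$. □

We also need to split Gaussian observations [12, 13]. If $w\sim\mathcal N(\mu,I)$ and $g\sim\mathcal N(0,I)$ are independent, then $w+g$ and $w-g$ are independent $\mathcal N(\mu,2I)$ vectors. The same device can be applied one direction at a time.

**Lemma 2.2** *Let $w''\sim\mathcal N(\mu,2I)$ and $\nu^2>2B$. There is a randomized procedure that uses $w''$, but not $\mu$, and has the following property. It receives unit vectors $u_1,u_2,\dots$ satisfying $\sum_i u_iu_i^T\preceq BI$, and returns a number $r_i$ after each. Each $u_i$ may depend on $r_1,\dots,r_{i-1}$ and on a variable $\omega$ independent of $w''$ and of the procedure's randomness. Conditionally on $\omega,r_1,\dots,r_{i-1}$,*

$$r_i\sim\mathcal N(\langle\mu,u_i\rangle,\nu^2).$$

**Proof:** We maintain a pair $(v,\Lambda)$ such that $v\sim\mathcal N(\Lambda\mu,\Lambda)$ conditionally on $\omega$ and the outputs so far. Initially $v=w''/2$ and $\Lambda=I/2$.

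Given $u$, set $\Lambda'=\Lambda-\nu^{-2}uu^T$. The hypothesis gives $\Lambda'\succ0$, and therefore $u^T\Lambda^{-1}u<\nu^2$. Draw a fresh $\zeta\sim\mathcal N(0,\nu^2-u^T\Lambda^{-1}u)$, and put

$$r=u^T\Lambda^{-1}v+\zeta,\qquad v'=v-\nu^{-2}ru.$$

Conditionally on the past, $r\sim\mathcal N(\langle\mu,u\rangle,\nu^2)$ and $\operatorname{Cov}(v,r)=u$. Thus $v'\sim\mathcal N(\Lambda'\mu,\Lambda')$ and $\operatorname{Cov}(v',r)=0$. Since $v'$ and $r$ are jointly Gaussian, they are independent. Return $r$ and continue with $(v',\Lambda')$. □

We call $r_i$ a *reading* in direction $u_i$, and the condition $\sum_i u_iu_i^T\preceq BI$ the *budget*.

## 3 Adaptive Estimation

### 3.1 The Ideal Estimator

We first suppose that an oracle supplies unlimited readings of an unknown $\mu\in\mathbb R^N$, with independent $\mathcal N(0,\nu^2)$ errors. Answering accurately is then easy. Our purpose is to do so in such a way that few readings affect the outcome. Set

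$$\ell=\log\frac{10Q^2}{\delta},\qquad K=\lfloor\log_4Q\rfloor+2,\qquad \nu^2=32\ell,\qquad \gamma=8\ell. \tag{3}$$

Note that $2\le K\le\min(\ell,2Q)$.

The estimator keeps a vector $h$ and an orthogonal decomposition

$$\mathbb R^N=V_0\oplus V_1\oplus\dots\oplus V_K.$$

Write $P_k$ for the projector onto $V_k$. Initially $h=0$ and $V_0=\mathbb R^N$.

On receiving $s$, the estimator first computes all the parts $s^{(k)}=P_ks$. Then, for each $k=0,\dots,K-1$ with $s^{(k)}\ne0$, it performs the following *test* on $u=s^{(k)}/\|s^{(k)}\|$.

1. Draw a threshold $\tau=\gamma(3+4\ell-4E)$, where $E$ is a fresh exponential variable of mean one.
2. Take a reading $r$ in direction $u$. Raise an *alarm* if $|r-\langle h,u\rangle|>\tau$.
3. If there is an alarm, take a second reading $r'$ in direction $u$, and replace $h$ by $h+(r'-\langle h,u\rangle)u$. Move $u$ from $V_k$ to $V_{k+1}$, that is, subtract $uu^T$ from $P_k$ and add it to $P_{k+1}$.

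After these tests it answers $\langle h,s\rangle$. If a direction ever enters $V_K$, it halts. A halted estimator answers zero from then on.

The directions tested for one query are mutually orthogonal. Each therefore still lies in its subspace when it is tested, and an update along one does not change the component of $h$ along another. Moreover, every alarm adds $uu^T$ to $\sum_k kP_k$, so

$$\sum_{\text{alarms}}uu^T=\sum_k kP_k\preceq KI. \tag{4}$$

There are $T=QK$ potential tests. For the analysis, we draw a threshold and two reading errors for each of them in advance. Let $\mathcal E$ be the event that all $2T$ reading errors have magnitude at most $\gamma$ and all $T$ thresholds are at least $3\gamma$. Since $\gamma^2/(2\nu^2)=\ell$,

$$\Pr(\mathcal E^c)\le3Te^{-\ell}. \tag{5}$$

**Lemma 3.1** *On $\mathcal E$, the ideal estimator never halts, and every answer satisfies*

$$|a_t-\langle\mu,s_t\rangle|\le48\ell^{5/2}\|s_t\|.$$

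**Proof:** For $k\ge1$, let $n_k$ count the directions that have entered $V_k$ so far, and let $D_k=\|P_k(\mu-h)\|^2$. Initially $D_k=0$.

A direction entering $V_k$ increases $D_k$ by the square of a reading error, which is at most $\gamma^2$. A direction $u$ leaves $V_k$ only after an alarm, and just before that alarm

$$|\langle\mu-h,u\rangle|>\tau-\gamma\ge2\gamma.$$

Its departure therefore decreases $D_k$ by at least $4\gamma^2$. Nothing else changes $D_k$. Hence, for $1\le k<K$,

$$0\le D_k\le\gamma^2n_k-4\gamma^2n_{k+1}.$$

Each query moves at most one direction into $V_1$. It follows that $n_K\le Q4^{-(K-1)}<1$, so the estimator never halts.

After a test, $|\langle\mu-h,u\rangle|$ is at most $\gamma$ if there was an alarm, and at most $\tau+\gamma\le4\gamma(\ell+1)$ otherwise. The error of the answer is thus at most

$$4\gamma(\ell+1)\sum_{k<K}\|s^{(k)}\|\le32\ell(\ell+1)\sqrt K\,\|s\|\le48\ell^{5/2}\|s\|.\qquad\square$$

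We next extend (4) to all tests that come close to raising an alarm. Number the potential tests $i=1,\dots,T$ in order. Let $u_i$ be the direction of test $i$, with $u_i=0$ if the test does not take place. Let $\tau_i$ be its threshold, and let $d_i=|\langle\mu-h,u_i\rangle|$ just before it. Define

$$A_i=\mathbf 1\{\tau_i<d_i+3\gamma\},\qquad A_i'=\mathbf 1\{\tau_i<d_i-\gamma\}.$$

**Lemma 3.2** *With probability at least $1-Te^{-\ell}$,*

$$\sum_iA_iu_iu_i^T\preceq4\sum_iA_i'u_iu_i^T+4\ell I. \tag{6}$$

**Proof:** Condition on the history before test $i$, which determines $u_i$ and $d_i$. Let $p$ and $p'$ be the conditional means of $A_i$ and $A_i'$. Since

$$\Pr(\tau_i<z)=\min\left\{1,\exp\frac{z-\gamma(3+4\ell)}{4\gamma}\right\},$$

we have $p'\ge p/e$. Put $c_i=A_i/4-A_i'$. As $A_i'\le A_i$, the conditional mean of $e^{c_i}-1$ is

$$p(e^{1/4}-1)-p'e^{1/4}(1-e^{-1})\le p(0.285-0.298)\le0.$$

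Let $S_i=\sum_{j\le i}c_ju_ju_j^T$. By the Golden–Thompson inequality,

$$\operatorname{tr}e^{S_i}\le\operatorname{tr}e^{S_{i-1}}+(e^{c_i}-1)\,u_i^Te^{S_{i-1}}u_i.$$

Taking expectations successively gives $\mathbb E\operatorname{tr}e^{S_T}\le N$.

The matrix $S_T$ has at most $T$ nonzero eigenvalues. Therefore $\operatorname{tr}e^{S_T}-N+T$ is nonnegative, and it is at least $e^\ell$ whenever $S_T$ has an eigenvalue exceeding $\ell$. Its mean is at most $T$. By Markov's inequality, $S_T\preceq\ell I$ with probability at least $1-Te^{-\ell}$, which is (6). □

### 3.2 The Uncompressed Estimator

We now replace the oracle by a single noisy observation of $\mu$, which we split into two independent halves. One half supplies readings through Lemma 2.2. The other, the *scout*, identifies tests whose outcome is already clear, so that their readings can be skipped.

The scout is consulted on every query, so one might expect the analyst to learn its errors. However, as long as the scout is accurate, it has no effect on the answers. The proof makes this precise by a coupling.

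**Theorem 3.3** *Let $w\sim\mathcal N(\mu,\sigma_0^2I_N)$, where $\sigma_0>0$ is known. There is an estimator using only $w,\sigma_0,Q,\delta$ such that, for every $\mu\in\mathbb R^N$ and every analyst who may know $\mu$ but sees only the answers, with probability at least $1-\delta$,*

$$|a_t-\langle\mu,s_t\rangle|\le48\,\sigma_0\log^{5/2}\!\left(\frac{10Q^2}{\delta}\right)\|s_t\|$$

*simultaneously for $t=1,\dots,Q$.*

**Proof:** By scaling, assume $\sigma_0=1$. Split $w$ into independent vectors $w',w''\sim\mathcal N(\mu,2I)$.

Define the *lazy* estimator by making two changes to the ideal one. First, after drawing $\tau$, it checks whether

$$|\langle w'-h,u\rangle|\le\tau-2\gamma. \tag{7}$$

If so, it ends the test with no reading and no alarm. Second, it halts rather than request a reading that would violate the budget with $B=9\ell$.

Our actual estimator is the lazy estimator with its readings produced from $w''$ by Lemma 2.2. The lemma applies because $\nu^2>2B$. Take $\omega$ to consist of $w'$, the thresholds, and the analyst's randomness. Each requested direction is a function of $\omega$ and the earlier readings. Each reading has the same conditional law whether it comes from the lemma or from the oracle. The queries and answers therefore have the same joint law in both cases, and it suffices to analyze the lazy estimator with the oracle.

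Run the ideal and lazy estimators with the same analyst randomness and the same thresholds and reading errors, indexed by potential test. The ideal run never uses $w'$, so its directions $u_i$ are independent of $w'$. With probability at least $1-Te^{-\ell}$, therefore,

$$|\langle w'-\mu,u_i\rangle|\le\gamma\quad\text{for every test } i \text{ of the ideal run}. \tag{8}$$

By (5) and Lemma 3.2, the events $\mathcal E$, (6), and (8) hold together with probability at least $1-5Te^{-\ell}\ge1-\delta$. We show by induction that the two runs then have identical states and answers. Suppose they agree before test $i$.

If (7) holds, the first reading of the ideal run satisfies

$$|r-\langle h,u_i\rangle|\le|\langle w'-h,u_i\rangle|+2\gamma\le\tau_i.$$

Neither run raises an alarm.

If (7) fails, then (8) gives $d_i>\tau_i-3\gamma$, so $A_i=1$. Both runs take the same readings and act identically, provided that the budget permits it.

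To check the budget, note that on $\mathcal E$ every test that takes place with $A_j'=1$ raises an alarm in the ideal run. The lazy run has requested first readings only when $A_j=1$, and second readings only at alarms. By (4) and (6), the sum of $uu^T$ over its requests, including the current one, is bounded above by

$$\sum_jA_ju_ju_j^T+\sum_{\text{alarms}}uu^T\preceq(4\ell+5K)I\preceq9\ell I.$$

The budget is never violated, which completes the induction. Lemma 3.1 now gives the stated accuracy. □

The bound depends on neither $N$ nor $\|\mu\|$. The projectors $P_k$ and the matrix $\Lambda^{-1}$ can be maintained by rank-one updates, so each query costs $O(KN^2)$ real arithmetic operations and $O(K)$ random draws.

### 3.3 The Compressive Estimator

We return to the measurements (2). After a suitable conditioning, their back-projection is a Gaussian observation of a multiple of $x$. Its covariance differs from a multiple of the identity in just one direction, and this costs only a constant factor in the failure probability.

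**Theorem 3.4** *Let $\Phi$ be an $M\times N$ Gaussian matrix or random orthoprojector, and let $y$ be given by (2) with known $\sigma\ge0$. There is an estimator, using polynomially many real arithmetic operations, such that for every $x$ and every analyst as in Section 2, with probability at least $1-\delta$,*

$$|a_t-\langle x,s_t\rangle|\le\kappa\,\frac{(\|x\|+3\sigma\sqrt N)\,\|s_t\|}{\sqrt M} \tag{9}$$

*simultaneously for $t=1,\dots,Q$, where $\kappa=80\log^{5/2}(40Q^2/\delta)$.*

**Proof:** In this proof let $\ell=\log(40Q^2/\delta)$ and $\eta=3\sigma\sqrt N$. If $M\le\kappa^2$, answering zero satisfies (9). Assume that $M>\kappa^2$, so in particular $M\ge6400\ell$.

If $\Phi$ is Gaussian, put $G=\sqrt N\Phi$. If $\Phi$ is a random orthoprojector, draw an independent $M\times N$ standard Gaussian matrix $H$ and put $G=C\Phi$, where $C$ is the lower-triangular Cholesky factor of $HH^T$. The Gram–Schmidt process factors a standard Gaussian matrix into such a triangular factor and an independent random orthoprojector. In both cases, then, $G$ is standard Gaussian, and the estimator can compute $G(x+n)$.

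Except with probability $e^{-N/2}\le e^{-\ell}$, we have $\|G\|\le3\sqrt N$. In that case the estimator adds fresh Gaussian noise of covariance $\sigma^2(9NI-GG^T)$ and obtains

$$\tilde y=Gx+\eta\xi,$$

where $\xi\sim\mathcal N(0,I_M)$ conditionally on $G$. Otherwise it halts. For the analysis, we count halting as a failure and supply a vector $\tilde y$ of the same form on that event too. We may thus take $\xi$ to be independent of $G$.

Write $x=\|x\|\theta$ with $\theta$ a unit vector, and put $v=G\theta$. If $x=0$ and $\sigma=0$, then $\tilde y=0$ and the estimator answers zero. Otherwise $\tilde y\ne0$ almost surely, and it forms

$$w=\frac{G^T\tilde y}{\|\tilde y\|}+g,$$

with a fresh $g\sim\mathcal N(0,I_N)$. It runs the estimator of Theorem 3.3 on $w$, with $\sigma_0^2=2$ and failure parameter $\delta/4$, and multiplies each answer by $\|\tilde y\|/M$.

Condition on $(v,\xi)$. This fixes $\tilde y=\|x\|v+\eta\xi$ and leaves the law of $G(I-\theta\theta^T)$ unchanged. Hence

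$$w\sim\mathcal N(\mu,\,2I-\theta\theta^T),\qquad \mu=\frac{\langle v,\tilde y\rangle}{\|\tilde y\|}\,\theta.$$

The density of this law is everywhere at most $\sqrt2$ times that of $\mathcal N(\mu,2I)$. The multiplier $\|\tilde y\|/M$ is now a constant and can be absorbed into the analyst's strategy. By Theorem 3.3, except with probability $\sqrt2\delta/4$,

$$\left|a_t-\frac{\langle v,\tilde y\rangle}{M}\langle\theta,s_t\rangle\right|\le48\sqrt2\,\ell^{5/2}\,\frac{\|\tilde y\|}{M}\,\|s_t\|\quad\text{for all }t. \tag{10}$$

Except with probability $5e^{-\ell}$, both $\|v\|^2$ and $\|\xi\|^2$ lie within $4\sqrt{M\ell}$ of $M$, and $|\langle v,\xi\rangle|\le\sqrt{2\ell}\,\|v\|$. These bounds give

$$\|\tilde y\|\le1.1\sqrt M(\|x\|+\eta),\qquad \left|\frac{\langle v,\tilde y\rangle}{M}-\|x\|\right|\le4\sqrt{\frac\ell M}\,(\|x\|+\eta).$$

Substituting in (10) proves (9), because $1.1\cdot48\sqrt2+4<80$. The total failure probability is at most $\sqrt2\delta/4+6e^{-\ell}<\delta$. □

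For $\sigma=0$, this is the guarantee of [1, Theorem 4.1] with adaptive queries and a larger power of the logarithm.

For $\sigma>0$, it also gives a detector whose templates can be revised as answers arrive. Declare $s_t$ present when $a_t>\|s_t\|^2/2$. Suppose that $M>16\kappa^2$ and that every template satisfies

$$\frac MN\cdot\frac{\|s_t\|^2}{\sigma^2}>144\kappa^2.$$

On the event (9), there are no false alarms if $x=0$, and any template equal to $x$ is detected. The factor $M/N$ that multiplies the signal-to-noise ratio in [1, Theorem 3.1] therefore survives an adaptive search, up to logarithms.

## 4 The Cost of Adaptivity

For fixed unit queries, Gaussian $\Phi$, and $\sigma=0$, each answer of (1) has mean squared error at most $2\|x\|^2/M$. A logarithm appears only in the largest errors. We now show that an adaptive analyst can force a logarithm into a constant fraction of the errors, whatever the estimator.

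The analyst repeats questions, preferentially keeping those that were answered wrongly. This selection gives the estimator information about the signal, and the proof must account for it. We use the convention $\operatorname{sign}(0)=1$.

**Lemma 4.1** *Let $J\ge25$ be an integer, $L=2^J$, $Q\ge JL$, and $R=\sqrt J/2$. Let $b$ be uniform on $\{-1,1\}^L$, and let the estimator observe $w\sim\mathcal N(Rb,I_L)$. There is an analyst who knows $b$ and asks for coordinates $i_1,\dots,i_Q$ such that, for every estimator, with probability at least $3/4$, at least $Q/80$ answers satisfy $\operatorname{sign}(a_t)\ne b_{i_t}$.*

**Proof:** The analyst uses rounds $k=0,\dots,J-1$, each with $m=\lfloor Q/J\rfloor\ge L$ queries. It keeps a set $I_k$ of coordinates, starting from $I_0=\{1,\dots,L\}$. In round $k$ it asks for each $i\in I_k$ exactly $\lfloor m/|I_k|\rfloor$ times, in a fixed order. All unused queries ask for coordinate 1.

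Call the majority sign of the answers for $i$ in a round the *guess* for $i$, with ties resolved as $+1$. To form $I_{k+1}$, keep every wrongly guessed coordinate, and keep each correctly guessed one independently with probability $1/2$. Let $f_k$ be the fraction of wrong guesses in round $k$, with $f_k=0$ if $I_k$ is empty. We bound $|I_J|$ from both sides.

Given $b$ and the history through the answers of round $k$, the mean of $|I_{k+1}|$ is $|I_k|(1+f_k)/2$. Thus $|I_J|/\prod_k((1+f_k)/2)$ has mean $L$. With probability at least $7/8$,

$$|I_J|\le8L\,2^{-J}\exp\Big(\sum_kf_k\Big). \tag{11}$$

For the lower bound, let $\mathcal F_k$ be generated by $w$, the estimator's randomness, and $I_0,\dots,I_k$. The guesses of round $k$ are $\mathcal F_k$-measurable. As a function of $b$, the likelihood of $w,I_1,\dots,I_k$ factors over coordinates. The $b_i$ are therefore independent given $\mathcal F_k$. Put

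$$\pi_{i,k}=\Pr(b_i=1\mid\mathcal F_k),\qquad Z_k=\sum_{i\in I_k}2\sqrt{\pi_{i,k}(1-\pi_{i,k})}.$$

Each term lies in $[0,1]$, so $Z_k\le|I_k|$. If $p_\pm$ are the densities of $\mathcal N(\pm R,1)$, then

$$\mathbb EZ_0=L\int\sqrt{p_+p_-}=L\beta,\qquad \beta=e^{-R^2/2}=e^{-J/8}.$$

Consider a coordinate with posterior probability $\pi$ and guess $+1$. The other guess is symmetric. The coordinate survives with conditional probability $\alpha=1-\pi/2$, and if it survives its new term is $\sqrt{2\pi(1-\pi)}/\alpha$. Its expected new contribution is thus its old contribution divided by $\sqrt2$. Consequently $W_k=2^{k/2}Z_k$ is a martingale with mean $L\beta$.

The new contributions are conditionally independent and lie in $[0,1]$. Hence $\operatorname{Var}(Z_{k+1}\mid\mathcal F_k)\le\mathbb E[Z_{k+1}\mid\mathcal F_k]$, and similarly $\operatorname{Var}Z_0\le L\beta$. Summing the variances of the increments gives

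$$\operatorname{Var}W_J\le L\beta\sum_{k=0}^J2^{k/2}\le3.5\,L\beta\,2^{J/2}.$$

By Chebyshev's inequality, $\Pr(W_J<L\beta/2)\le14e^{-0.22J}<1/8$. Outside this event,

$$|I_J|\ge\tfrac12L\beta\,2^{-J/2}. \tag{12}$$

With probability at least $3/4$, both (11) and (12) hold, and then

$$\sum_kf_k\ge\left(\frac{\log2}{2}-\frac18\right)J-\log16\ge\frac J{10}.$$

A wrong guess means that at least half of the corresponding answers have the wrong sign. Round $k$ therefore contains at least $f_km/4$ such answers, and the total is at least $Jm/40\ge Q/80$. □

The lemma transfers to arbitrary linear measurements, because a Gaussian component of the signal acts as noise.

**Theorem 4.2** *Let $\min(Q,M)\ge10^9$, $N\ge600M$, and $\sigma=0$. For every distribution of $M\times N$ matrices $\Phi$ and every estimator, there are a signal $x\ne0$ and an analyst with unit queries such that, with probability at least $1/2$, at least $Q/80$ answers satisfy*

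$$|a_t-\langle x,s_t\rangle|\ge\frac{\|x\|}{24}\sqrt{\frac{\log\min(Q,M)}{M}}.$$

**Proof:** Let $J$ be the largest integer with $J2^J\le\min(Q,M)$. Then $J\ge25$, and

$$\log\min(Q,M)<(J+1)\log2+\log(J+1)\le J.$$

Take $L,R,b$ as in Lemma 4.1, so that $L\le M/25$. Independently of $\Phi$ and $b$, draw an $N\times L$ standard Gaussian matrix $H$ and a vector $g\sim\mathcal N(0,I_N)$. Set

$$U=H(H^TH)^{-1/2},\qquad \rho=\frac{R}{3\sqrt M},\qquad x=\rho Ub+\frac g{\sqrt N}.$$

The analyst follows Lemma 4.1, submitting the unit vector $Ue_i$ in place of coordinate $i$.

Let $P$ project onto the row space of $\Phi$. Except with probability $2e^{-M/32}$, we have $\|PH\|\le1.5\sqrt M$ and the least singular value of $H$ is at least $\sqrt N/2$. Then $\|PU\|\le3\sqrt{M/N}$.

Fix such $\Phi$ and $U$. From $w\sim\mathcal N(Rb,I_L)$ one can generate

$$\frac{PUw}{3\sqrt M}+\zeta,\qquad \zeta\sim\mathcal N\left(0,\ \frac PN-\frac{PUU^TP}{9M}\right),$$

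since the displayed covariance is positive semidefinite. Given $b$, this vector has the law of $Px$, which determines $y=\Phi Px$. The estimator can therefore be simulated in the setting of Lemma 4.1. With conditional probability at least $3/4$, at least $Q/80$ of its answers have sign different from $b_{i_t}$.

Except with probability $2^Je^{-2J}+e^{-N/32}$, we also have

$$\max_i|\langle g,Ue_i\rangle|\le2\sqrt J,\qquad \|g\|\le1.5\sqrt N.$$

Since $N\ge600M$, the first bound gives $b_i\langle x,Ue_i\rangle\ge\rho/2$ for every $i$. Since $\rho\sqrt L\le1/6$, the second gives $\|x\|\le2$. Every answer with the wrong sign then has error at least

$$\frac\rho2\ge\frac{\|x\|}{24}\sqrt{\frac JM}.$$

All these events hold together with probability greater than $1/2$. Averaging over $(U,b,g)$ yields a fixed signal and analyst with the required property. □

In this range of parameters, no choice of matrix or estimator can improve the noiseless bound of Theorem 3.4 by more than a polylogarithmic factor in $Q/\delta$, for $\delta<1/2$.

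## 5 Related Work

Dwork et al. [2] connected adaptive queries with differential privacy. Bassily et al. [3] showed that $Q$ statistical queries can be answered to accuracy $\epsilon$ from $\tilde O(\sqrt Q/\epsilon^2)$ samples. On a finite domain $\mathcal X$ they also obtained $\tilde O(\sqrt{\log|\mathcal X|}\,\log Q/\epsilon^3)$, using the method of Hardt and Rothblum [7]. Hassidim et al. [6] brought the privacy approach to sketches. The analogues of these two rates are the benchmarks quoted in Section 1, and we know of no better earlier bound for our problem.

The work closest to Theorem 3.3 concerns Gaussian statistics. Russo and Zou [4] obtained errors of order $\sigma_0Q^{1/4}$ by adding noise, and Wang, Lei, and Fienberg [5] proved a matching lower bound in their framework. Their attack uses a single adaptive query. It does not constrain the unrestricted estimators considered here, which can reserve half of a split observation for that query. Lyu and Talwar [8] proved that the $\epsilon^{-3}$ dependence is necessary for statistical-query mechanisms that are accurate for both the sample and the population. Our answers are not required to be close to the empirical value $q(s)$.

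Hardt and Ullman [9] and Steinke and Ullman [10] established polynomial limits on the number of adaptive statistical queries for arbitrary distributions on large domains. Theorem 3.3 shows that no such limit holds for linear functions of a Gaussian mean. Elder [11] studied a model in which the analyst has no more prior knowledge than the estimator. Our analyst may know the signal exactly.

A different problem arises when new *signals* are chosen adaptively and measured with the same matrix. Linear sketches can then be defeated with polynomially many queries, as shown by Hardt and Woodruff [14] and, recently, by Cohen and Stemmer [15]. Our upper bounds concern one fixed signal.

Several of our ingredients come from earlier work. Lemma 2.2 is a sequential form of Gaussian splitting [12, 13]. Checking a running estimate against a random threshold, and charging near-alarms to alarms, follow [7]. Protecting a sketch by keeping the outputs independent of it is familiar from robust streaming [16]. The trace argument in Lemma 3.2 is the method of Ahlswede and Winter [17], and the selection rule in Lemma 4.1 is a form of multiplicative weighting [20]. To our knowledge, the hierarchy of subspaces and its use with a scout to meet a directional budget are new.

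## 6 Conclusion

Gaussian measurements or random orthoprojections of a fixed signal can answer adaptively chosen linear queries with only a polylogarithmic loss in accuracy. For large problems with $N\ge600M$, some logarithmic loss on a constant fraction of the answers is unavoidable for any matrix and any estimator.

Two questions remain open. For constant $\delta$ and $Q$ polynomial in $M$, the optimal power of the logarithm in the error lies between $1/2$ and $5/2$, and we have not determined it or optimized the constants. Also, the nonadaptive bound of [1] holds for Bernoulli and sparse matrices, whereas our construction relies on exact Gaussian splitting. We do not know whether those matrices admit the same adaptive guarantee.

## References

[1] M. A. Davenport, M. B. Wakin, and R. G. Baraniuk, "Detection and estimation with compressive measurements," Tech. Rep. TREE 0610, Rice University, 2006.

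[2] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," in *Proc. STOC*, 2015.

[3] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," in *Proc. STOC*, 2016.

[4] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proc. AISTATS*, 2016.

[5] Y.-X. Wang, J. Lei, and S. E. Fienberg, "A minimax theory for adaptive data analysis," arXiv:1602.04287, 2016.

[6] A. Hassidim, H. Kaplan, Y. Mansour, Y. Matias, and U. Stemmer, "Adversarially robust streaming algorithms via differential privacy," in *Proc. NeurIPS*, 2020.

[7] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," in *Proc. FOCS*, 2010.

[8] X. Lyu and K. Talwar, "Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis," in *Proc. STOC*, 2025.

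[9] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," in *Proc. FOCS*, 2014.

[10] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," in *Proc. COLT*, 2015.

[11] S. Elder, "Challenges in Bayesian adaptive data analysis," arXiv:1604.02492, 2016.

[12] D. G. Rasines and G. A. Young, "Splitting strategies for post-selection inference," *Biometrika*, vol. 110, 2023.

[13] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, vol. 120, 2025.

[14] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?," in *Proc. STOC*, 2013.

[15] E. Cohen and U. Stemmer, "No escape from the quadratic barrier: Adaptive attacks on linear $\ell_2$ sketches," arXiv:2610.25008, 2026.

[16] O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev, "A framework for adversarially robust streaming algorithms," in *Proc. PODS*, 2020.

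[17] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inform. Theory*, vol. 48, 2002.

[18] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[20] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Inform. and Comput.*, vol. 108, 1994.
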